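\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Pf}{Pf}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Which Lossy Power Networks Admit an Exact Passivity Index after a Local Change of Ports?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output-differential passivity index certifies power system stability bus by bus, but for general lossy networks it rests on an approximation. This paper asks whether the fault lies with the network or with the input and output chosen at each bus. We consider connected, reciprocal, quasi-static reduced networks and all smooth, static, orientation-preserving changes of the port variables. We prove that some such change yields a valid index if and only if constant virtual two-ports at the buses make the network exactly lossless. Every radial network has this property, whatever its R/X ratios, and the new ports come with an exact nonlinear Lyapunov function. We determine the topologies that have the property for all line data and all non-islanding outages. Among fully meshed networks, almost all have it for two, three or five buses, and almost none for any other size.
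\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{G}{rids} with many independently designed devices need stability conditions that each device can check alone. Yang, Liu, Wang and Shen \cite{yang} gave a very simple one. Each bus has input $-(P_i,Q_i/V_i)$, output $(\theta_i,V_i)$ and an output-differential (OD) passivity index $\sigma_i$. The network has an index $\lambda$, and a lossless system is stable once $\sigma_i>-\lambda$ at every bus. No minimum damping is required. For lossy networks, \cite{yang} replaces the power flow Jacobian by its symmetric part, as does the recent matrix-valued version \cite{ru}. The discarded part is of first order. Section~\ref{sec:case} shows that it can destabilize two unloaded buses, however large their indices are.

The obstacle is an old one. Transfer conductances obstruct the classical energy functions \cite{nara,chiang}, and the electromagnetic subsystem of a network of two-axis generators is equilibrium-independent passive only if the network is lossless \cite{ishizaki}. These results concern the physical powers. An inverter, however, can regulate other functions of its terminal voltage and current, for instance through a virtual impedance \cite{guerrero} or a rotation of $(P,Q)$ \cite{brab}.

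If all lines have the same R/X ratio, a common rotation restores the lossless theory \cite{dvij,depersis,niehues}. For unequal ratios, one approximates with an average ratio \cite{maruf} or turns to other certificates, such as phase bounds \cite{kast} or dynamic supply rates \cite{shaping}. We know of no exact OD-passivity index for unequal ratios in the literature.

In this paper we let every bus choose its own input and output, and ask on which networks some choice makes the index test valid. The choices may be nonlinear. In the main theorem they are static and preserve orientation. There are two main contributions.
\begin{itemize}
\item We give a necessary and sufficient criterion. A valid test exists exactly when constant linear two-ports at the buses make the reduced network lossless. This does not depend on the operating point and can be decided by linear algebra.
\item We identify networks that meet the criterion. All radial networks do, using a different rotation at each bus and a shunt term. We classify the topologies that meet it for all line data and non-islanding outages, settle all four-bus networks, and find the generic answer for fully meshed networks of every size. The five-bus case is an explicit form of a theorem of Korepanov \cite{korepanov}.
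\end{itemize}

Section II formulates the question and Section III answers it. Section IV treats inverter control, Section V works out two examples, and Section VI concludes. The longer proofs are in the appendices.

\emph{Notations}: $\jj=\sqrt{-1}$. A bar denotes complex conjugation, $\dagger$ the conjugate transpose, and a star an equilibrium value. $\Id$ is the identity matrix. Cycles do not repeat buses, whereas walks may. ``Almost all'' refers to Lebesgue measure.

\section{Preliminaries and Formulations}
\subsection{Modeling the Network}
As in \cite{yang}, the network is quasi-static and reduced, so each of its $n\ge2$ buses carries a device. Bus $i$ has voltage $U_i=V_ie^{\jj\theta_i}$, injected current $I_i$ and power $P_i+\jj Q_i=U_i\bar I_i$. The admittance matrix $Y$ is complex symmetric, and the network is \emph{lossless} if $Y$ is purely imaginary.

The set $\EE$ of lines consists of the unordered pairs $i\ne k$ with $Y_{ik}\neq0$, and $\mathcal N_i$ is the set of neighbors of $i$. The graph is assumed connected throughout. It is \emph{radial} if it is a tree. The \emph{loss angle} $\psi_{ik}$ of a line is defined by
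\begin{equation*}
Y_{ik}=\jj|Y_{ik}|e^{\jj\psi_{ik}},
\end{equation*}
so that $\tan\psi_{ik}$ is its R/X ratio.

Put $z_i=(U_i,I_i)^T$. The network is the subspace $\LL=\LL_Y=\{z:I=YU\}$ of $\cc^{2n}$. An \emph{operating point} is a $z^*\in\LL$ with all $U_i^*\ne0$. With $[z_i,z_i']:=U_iI_i'-I_iU_i'$, the symmetry of $Y$ is equivalent to
\begin{equation}\label{eq:recip}
\textstyle\sum_i[z_i,z_i']=0\qquad\text{for all }z,z'\in\LL .
\end{equation}

\subsection{Modeling the Ports}
\begin{definition}[Ports]
\emph{Ports} at $z^*$ are smooth local diffeomorphisms $z_i\mapsto(y_i,p_i)\in\rr^2\times\rr^2$, one per bus and defined near $z_i^*$, such that $y=(y_1,\dots,y_n)$ gives local coordinates on $\LL$. The network then reads $p=g(y)$. The \emph{standard} ports are $y_i=(\theta_i,V_i)^T$, $p_i=(P_i,Q_i/V_i)^T$. Ports are \emph{direct} if each has the orientation of the standard port, that is, the same sign of the Jacobian determinant.
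\end{definition}

Ports may be designed with full knowledge of $Y$ and $z^*$, but they use only local measurements. If the output $(\theta_i,V_i)$ is kept, direct means $\det\partial p_i/\partial(P_i,Q_i)>0$. Section~\ref{sec:discuss} considers ports that are not direct.

\subsection{Bus Dynamics and Passivity Index}
The interconnected system is
\begin{equation}\label{eq:sys}
\dot x_i=f_i(x_i,u_i),\qquad y_i=C_ix_i,\qquad u=-g(y),
\end{equation}
with continuously differentiable $f_i$ and an equilibrium $x^*$ that corresponds to $z^*$. Write $\tilde u_i=u_i-u_i^*$ and $\tilde y_i=y_i-y_i^*$. We use the conditions of \cite{yang}, reading the minimum of the storage function as strict.

\begin{condition}[Strict OD-passivity with index $\sigma_i$]\label{c1}
There are a $C^1$ function $S_i$ with a strict local minimum at $x_i^*$ and a positive-definite function $\varphi_i$ such that, near the equilibrium,
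\begin{equation*}
\dot S_i\le(\tilde u_i-\sigma_i\tilde y_i)^T\dot y_i-\varphi_i(\dot y_i).
\end{equation*}
\end{condition}
\begin{condition}[Steady-state observability]\label{c2}
If $\dot y_i\equiv0$, then $\dot x_i\equiv0$.
\end{condition}

\begin{definition}[Existence of an index]
Ports \emph{admit an index} at $z^*$ if there is a $\sigma_0\in\rr$ such that $x^*$ is Lyapunov stable for all bus dynamics satisfying Conditions~\ref{c1} and~\ref{c2} with every $\sigma_i>\sigma_0$.
\end{definition}

This asks only that some threshold works, whatever the method of proof. The lossless theorem of \cite[Sec.~III-B]{yang} takes the following form.

\begin{lemma}[\cite{yang}]\label{le:suff}
If $g=\nabla W$, the ports admit an index with $\sigma_0=-\lambda$, where $\lambda=\lambda_{\min}(\nabla^2W(y^*))$. The stability is asymptotic if $x^*$ is isolated.
\end{lemma}

Indeed, for $\sigma_i>-\lambda$ the function
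\begin{equation}\label{eq:lyap}
W(y)-p^{*T}y+\textstyle\sum_i\big(\frac{\sigma_i}{2}\|\tilde y_i\|^2+S_i(x_i)\big)
\end{equation}
has a strict local minimum at $x^*$, and its derivative is at most $-\sum_i\varphi_i(\dot y_i)$. Condition~\ref{c2} and LaSalle's principle give the last assertion.

\section{Conditions for an Exact Index}
\subsection{Virtually Lossless Networks}
\begin{definition}
Two networks are \emph{equivalent}, $Y\sim\hat Y$, if there are $T_i\in\cc^{2\times2}$ with $\det T_i=1$ such that $\hat z_i=T_iz_i$ maps $\LL_Y$ onto $\LL_{\hat Y}$. A network is \emph{virtually lossless} if it is equivalent to a lossless one. The standard ports of the variables $\hat z_i$ are then called \emph{virtual ports}.
\end{definition}

Each $T_i$ is the transmission matrix of a reciprocal two-port. The following subclass needs no virtual series impedance.

\begin{definition}
A network is \emph{balanced} if there are bus angles $\alpha_i\in\rr$ such that
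\begin{equation}\label{eq:bal}
\psi_{ik}\equiv\alpha_i+\alpha_k\pmod\pi\qquad\text{on every line.}
\end{equation}
\end{definition}

In a balanced network, $Y_{ik}=\jj b_{ik}e^{\jj(\alpha_i+\alpha_k)}$ with $b_{ik}=\pm|Y_{ik}|$. Put $b_i=\sum_{k\in\mathcal N_i}b_{ik}$ and
\begin{equation*}
\hat U_i=e^{\jj\alpha_i}U_i,\qquad
\hat I_i=e^{-\jj\alpha_i}(I_i-Y_{ii}U_i)-\jj b_i\hat U_i .
\end{equation*}
This map has determinant one and gives $\hat I_i=-\jj\sum_{k\in\mathcal N_i}b_{ik}(\hat U_i-\hat U_k)$. Hence balanced networks are virtually lossless. The virtual powers are
\begin{equation}\label{eq:rot}
\hat P_i+\jj\hat Q_i=e^{2\jj\alpha_i}\big(P_i+\jj Q_i-\bar Y_{ii}V_i^2\big)+\jj b_iV_i^2 .
\end{equation}
They satisfy $\hat P_i=\partial W/\partial\theta_i$ and $\hat Q_i/V_i=\partial W/\partial V_i$ at every operating point, where
\begin{equation}\label{eq:W}
W=\tfrac12\textstyle\sum_{(i,k)\in\EE}b_{ik}\big|e^{\jj\alpha_i}U_i-e^{\jj\alpha_k}U_k\big|^2 .
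\end{equation}
The familiar rotation for uniform R/X is the case $\alpha_i\equiv\psi/2$. According to \eqref{eq:bal}, the rotations at the two ends of a line need only have the right \emph{average}.

\begin{definition}
A \emph{conservation law} is a family of Hermitian $2\times2$ matrices $H_i$ with $\sum_iz_i^\dagger H_iz_i=0$ for all $z\in\LL$. It is \emph{nonsingular} if every $\det H_i\ne0$.
\end{definition}

The balance $\sum_iP_i=0$ of a lossless network is an example. Writing $H_i=\left(\begin{smallmatrix}h_i&c_i\\ \bar c_i&r_i\end{smallmatrix}\right)$, the conservation laws are the solutions of
\begin{equation}\label{eq:lin}
\diag\{h\}+\diag\{c\}Y+\bar Y\diag\{\bar c\}+\bar Y\diag\{r\}Y=0,
\end{equation}
a linear system in $4n$ real unknowns.

\subsection{Existence of an Index: Stability versus Conservation}
The first step is a converse to Lemma~\ref{le:suff} at the level of the Jacobian $J=\nabla g(y^*)$.

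\begin{lemma}\label{le:sym}
If ports admit an index at $z^*$, there are $d_1,\dots,d_n>0$ such that $\diag\{d_i\Id_2\}J$ is symmetric.
\end{lemma}

Appendix~\ref{app:sym} gives the proof. The lemma is a block-diagonal relative of the converse negative imaginary theorems in \cite{khong}. Its matrix-theoretic step is the real case of Al Ahmadieh's description of real stable matrices \cite{ahmadieh}, for which we include a short direct argument. The main result follows.

\begin{theorem}[Existence of an index]\label{th:main}
For a connected network and any operating point $z^*$, the following are equivalent.
\begin{enumerate}
\item Some direct ports admit an index at $z^*$.
\item There is a conservation law with every $\det H_i<0$.
\item The network is virtually lossless.
\end{enumerate}
When they hold, there are virtual ports at $z^*$ to which Lemma~\ref{le:suff} applies. Moreover, 1) can be achieved with the outputs $y_i=(\theta_i,V_i)^T$ if and only if the network is balanced.
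\end{theorem}

The proof is in Appendix~\ref{app:main}. Thus, if nonlinear direct ports tuned to one operating point admit an index there, constant two-ports give an exact potential for the whole nonlinear power flow.

\begin{remark}
In any conservation law the numbers $\det H_i$ coincide (Appendix~\ref{app:sparse}). To decide 2), it suffices to solve \eqref{eq:lin} and check whether the real quadratic form $\det H_1$ takes a negative value on the solution space.
\end{remark}

\begin{remark}
When the criterion fails, the proof gives, for any direct ports, linear second-order devices with arbitrarily large indices that make the equilibrium exponentially unstable. It does not exclude certificates that require a minimum damping or use dynamic supply rates.
\end{remark}

\subsection{Networks That Meet the Criterion}
Call a bus \emph{pinned} if it is the only common neighbor of two non-adjacent buses. Call a triangle an \emph{ear} if one of its buses has degree two.

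\begin{theorem}[Sparse networks]\label{th:sparse}
\mbox{}
\begin{enumerate}
\item A network is balanced if and only if the alternating sum of the loss angles along every closed walk of even length is a multiple of $\pi$. Every radial network is balanced, as is every network whose only cycle is odd.
\item Suppose that some bus is pinned and that every bus on a triangle is pinned. Then the network is virtually lossless if and only if it is balanced.
\item Fix a connected graph. All connected networks on its buses whose lines are among its edges are virtually lossless if and only if the graph has no even cycle and at most one cycle that is not an ear.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sparse}. Part 2) covers every meshed network without cycles of length three or four. On these networks virtual impedances achieve nothing that \eqref{eq:rot} cannot.

They do matter on small dense networks. For five buses, numbered modulo 5, define
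\begin{equation*}
\Pi=\tfrac1{10}\textstyle\sum_{\varpi}\operatorname{sgn}(\varpi)\prod_{k=0}^4Y_{\varpi(k)\varpi(k+1)},
\end{equation*}
where $\varpi$ runs over all permutations of the buses. This twelve-term polynomial is the \emph{pentad} of factor analysis \cite{drton}.

\begin{theorem}[Dense networks]\label{th:dense}
\mbox{}
\begin{enumerate}
\item A four-bus network is virtually lossless if and only if $Y_{12}Y_{34}$, $Y_{13}Y_{24}$ and $Y_{14}Y_{23}$ are collinear points of the complex plane.
\item A five-bus network with $\Pi\ne0$ is equivalent to a ring of five equal lossless lines.
\item On a graph with $|\EE|>2n$, almost no admittance matrix is virtually lossless.
\end{enumerate}
Consequently, on the complete graph almost all networks are virtually lossless if $n\in\{2,3,5\}$, and almost none otherwise.
\end{theorem}

The proof is in Appendix~\ref{app:dense}. In work on Gaussian weights of four-simplices, Korepanov \cite[Thm.~1]{korepanov} showed that almost all symmetric $5\times5$ matrices lie in one equivalence class. We claim no novelty for that algebraic fact. Our proof of 2) is included because it supplies the two-ports.

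\subsection{Discussion on the Orientation}\label{sec:discuss}
Some restriction on the ports is needed in Theorem~\ref{th:main}. A natural alternative to orientation is that the ports should not depend on a common phase reference. Call ports \emph{reference-free} if, for some constant $v_i\in\rr^2$, both $p_i$ and $y_i-\theta_iv_i$ are functions of $(V_i,P_i,Q_i)$ alone. Standard and virtual ports are reference-free.

\begin{proposition}\label{pro:other}
\mbox{}
\begin{enumerate}
\item On every network, replacing $P_i+\jj Q_i$ by $e^{2\jj\theta_i}(P_i-\jj Q_i)$ in the standard ports gives $g=\nabla W$ with $W=\frac12\im(U^TYU)$.
\item If reference-free ports, direct or not, admit an index throughout a nonempty open set of operating points, then there is a nonsingular conservation law. Such a law makes the network virtually lossless if $n$ is odd, if $n=4$, or under the hypothesis of Theorem~\ref{th:sparse}.2. For $|\EE|>2n$, almost no network has one.
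\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:other}. The potential in 1) is the usual one of a reciprocal network \cite{brayton}, written for phasors. Its ports need the absolute angle, and they reflect the $(P,Q)$ plane, which reverses one feedback loop.

\section{Realizing the Ports via Control}
\subsection{Inverters with an Angle Reference}
An inverter realizes virtual ports by holding the first component $\hat U_i$ of $T_iz_i$ at the value commanded by its controller, and by feeding the controller with $\hat U_i\overline{\hat I_i}$. On a balanced network this amounts to replacing the measured powers by \eqref{eq:rot}.

The gain conditions for conventional and quadratic droop in \cite[Sec.~IV]{yang} involve only the controller equations, so they carry over to the virtual variables. By Lemma~\ref{le:suff}, they certify stability without approximation on every virtually lossless network, with $\lambda$ computed from its lossless equivalent.

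\subsection{Inverters without an Angle Reference}
On a radial network, choose one $\alpha_i$ freely and propagate $\alpha_k=\psi_{ik}-\alpha_i$ along the lines. Then $b_{ik}=|Y_{ik}|$. Using \eqref{eq:rot}, consider the virtual synchronous machines
\begin{equation}\label{eq:vsm}
\begin{aligned}
M_i\ddot\theta_i+D_i\dot\theta_i&=-(\hat P_i-\hat P_i^*),\\
\tau_i\dot V_i+K_i(V_i-V_i^*)&=-(\hat Q_i/V_i-\hat Q_i^*/V_i^*).
\end{aligned}
\end{equation}

\begin{proposition}[Radial networks]\label{pro:vsm}
Suppose that $\eta_{ik}:=\theta_i^*-\theta_k^*+\alpha_i-\alpha_k$ satisfies $|\eta_{ik}|<\pi/2$ on every line, and that at every bus
\begin{equation}\label{eq:gain}
K_i>\sum_{k\in\mathcal N_i}|Y_{ik}|\Big(\frac{V_k^*}{V_i^*}\,\frac{1+\sin^2\eta_{ik}}{\cos\eta_{ik}}-1\Big).
\end{equation}
Then, for all $M_i,D_i,\tau_i>0$, the operating point of \eqref{eq:vsm} is locally asymptotically stable up to a common shift of the angles.
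\end{proposition}

The proof is in Appendix~\ref{app:vsm}. For a lossless network and $\alpha_i\equiv0$, \eqref{eq:gain} is the voltage droop bound of Niehues \emph{et al.} \cite{niehues} in other variables. The new point is that unequal R/X ratios only shift the line angles by $\alpha_i-\alpha_k$. These shifts can accumulate on a long feeder with alternating ratios, so the hypothesis on $\eta_{ik}$ is a real restriction.

\section{Case Study}\label{sec:case}
\subsection{A Two-Bus System}
Take one line of admittance $\gamma-\jj b$, with $\gamma,b>0$, at $U_1^*=U_2^*=1$. In the standard ports,
\begin{equation*}
J=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes\begin{pmatrix}b&\gamma\\-\gamma&b\end{pmatrix}.
\end{equation*}
Its symmetric part has smallest eigenvalue $\lambda=0$. For $D,\kappa>0$, the devices
\begin{equation*}
\ddot\theta_i+D\dot\theta_i+\kappa\theta_i=-P_i,\qquad \dot V_i+\kappa(V_i-1)=-Q_i/V_i
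\end{equation*}
satisfy Conditions~\ref{c1} and~\ref{c2} for every $\sigma_i<\kappa$. With $a=\kappa+2b$, the difference mode has characteristic polynomial
\begin{equation*}
(s^2+Ds+a)(s+a)+4\gamma^2 .
\end{equation*}
By Routh's criterion it is unstable when $aD(a+D+1)<4\gamma^2$. For every $\kappa$, this happens for small $D$.

The approximation in \cite{yang} is therefore not exact for small signals, contrary to a remark in its Section~V-B. Its lossless theorem is unaffected. If the same devices are fed with \eqref{eq:rot}, where $\alpha_1=\alpha_2=\psi_{12}/2$, Lemma~\ref{le:suff} gives stability for all $D,\kappa>0$.

\subsection{A Four-Bus Feeder}
Take the path $1$--$2$--$3$--$4$ with $|Y_{ik}|=1$ and loss angles $15^\circ$, $45^\circ$ and $60^\circ$. The R/X ratios range from $0.27$ to $1.73$. The angles $\alpha=(0^\circ,15^\circ,30^\circ,30^\circ)$ solve \eqref{eq:bal}. At the flat voltage profile, the right-hand sides of \eqref{eq:gain} are approximately $0.105$, $0.209$, $0.105$ and $0$. Hence $K_i\ge0.21$ gives stability for all positive inertias, dampings and time constants.

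Now close a tie line between buses 4 and 1. By Theorem~\ref{th:dense}.1, direct ports with an index exist only if its loss angle is $30^\circ$ modulo $180^\circ$. If a fifth controlled bus is placed on the tie line, the cycle becomes odd, and such ports exist for all line data.

\section{Concluding Remarks}
Within static, direct ports, the OD-passivity index test is valid exactly on networks that are lossless up to local two-ports. The size of the losses plays no role. What matters is how their angles fit together, and on a tree they always do.

The results concern the reduced graph. Eliminating an uncontrolled junction creates cycles, so a physically radial feeder need not be radial in our sense. The constructions need the line data and a programmable device at each bus, and droop then shares the virtual power rather than the physical one. The two-ports of Theorem~\ref{th:dense} may call for large or active virtual impedances. Line dynamics, and the damping needed to tolerate a small violation of \eqref{eq:bal}, remain to be studied.

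\begin{thebibliography}{99}
\bibitem{yang} P.~Yang, F.~Liu, Z.~Wang, and C.~Shen, ``Distributed stability conditions for power systems with heterogeneous nonlinear bus dynamics,'' \emph{IEEE Trans. Power Syst.}, vol.~35, no.~3, pp.~2313--2324, 2020; arXiv:1908.01927.
\bibitem{ru} X.~Ru, C.~Fu, Z.~Li, X.~Peng, and F.~Liu, ``Toward less conservative distributed stability analysis of power systems via matrix-valued differential passivity indices,'' arXiv:2605.04821.
\bibitem{nara} N.~Narasimhamurthi, ``On the existence of energy function for power systems with transmission losses,'' \emph{IEEE Trans. Circuits Syst.}, vol.~31, no.~2, pp.~199--203, 1984.
\bibitem{chiang} H.-D. Chiang, ``Study of the existence of energy functions for power systems with losses,'' \emph{IEEE Trans. Circuits Syst.}, vol.~36, no.~11, pp.~1423--1429, 1989.
\bibitem{ishizaki} T.~Ishizaki, T.~Nishino, and A.~Chakrabortty, ``Equilibrium-independent passivity of power systems: A link between classical and two-axis synchronous generator models,'' arXiv:2304.00987.
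\bibitem{guerrero} J.~M. Guerrero \emph{et al.}, ``Output impedance design of parallel-connected UPS inverters with wireless load-sharing control,'' \emph{IEEE Trans. Ind. Electron.}, vol.~52, no.~4, pp.~1126--1135, 2005.
\bibitem{brab} K.~De Brabandere \emph{et al.}, ``A voltage and frequency droop control method for parallel inverters,'' \emph{IEEE Trans. Power Electron.}, vol.~22, no.~4, pp.~1107--1115, 2007.
\bibitem{dvij} K.~Dvijotham, S.~Low, and M.~Chertkov, ``Convexity of energy-like functions: Theoretical results and applications to power system operations,'' arXiv:1501.04052.
\bibitem{depersis} C.~De Persis and N.~Monshizadeh, ``Bregman storage functions for microgrid control,'' arXiv:1510.05811.
\bibitem{niehues} J.~Niehues, R.~Delabays, A.~B\"uttner, and F.~Hellmann, ``Small-signal stability of power systems with voltage droop,'' arXiv:2411.10832.
\bibitem{maruf} A.~Al Maruf \emph{et al.}, ``Small-signal dynamics of lossy inverter-based microgrids for generalized droop controls,'' arXiv:2404.03749.
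\bibitem{kast} N.~Kastendiek, J.~Niehues, and F.~Hellmann, ``A unified theory of edge weights: Stability of general Laplacian networks from matrix phases and asymmetry Rayleigh ratios,'' arXiv:2604.18017.
\bibitem{shaping} X.~Ru, X.~Peng, J.~Chen, and F.~Liu, ``Port-shaping dissipativity for compositional stability analysis of heterogeneous power systems,'' arXiv:2611.15240.
\bibitem{korepanov} I.~G. Korepanov, ``Bosonic pentachoron weights and multiplicative 2-cocycles,'' arXiv:1705.00187.
\bibitem{khong} S.~Z. Khong, D.~Zhao, and A.~Lanzon, ``Converse negative imaginary theorems,'' arXiv:2306.02016.
\bibitem{ahmadieh} A.~Al Ahmadieh, ``The fiber of the principal minor map,'' arXiv:2309.00806.
\bibitem{drton} M.~Drton, B.~Sturmfels, and S.~Sullivant, ``Algebraic factor analysis: Tetrads, pentads and beyond,'' \emph{Probab. Theory Related Fields}, vol.~138, pp.~463--493, 2007.
\bibitem{brayton} R.~K. Brayton and J.~K. Moser, ``A theory of nonlinear networks---I,'' \emph{Quart. Appl. Math.}, vol.~22, pp.~1--33, 1964.
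\end{thebibliography}

\appendices
\section{Proof of Lemma \ref{le:sym}}\label{app:sym}
\begin{proof}
Say that a real square matrix $A$ has property (S) if $\det(A+Z)\ne0$ for every diagonal $Z$ whose diagonal entries have positive imaginary parts.

\emph{Step 1: $J+K$ has (S) for every $K=\diag\{K_i\}$ with real symmetric $2\times2$ blocks.}
Suppose $\det(J+K+Z)=0$ for such a $Z$. Fix any $\sigma$, and choose $\kappa$ so large that $K+(\kappa-\sigma)\Id$ and $\kappa\Id-\re Z$ are positive definite. For $s=\varepsilon+\jj$, solve
\begin{equation*}
Ms^2+Ds+\kappa\Id=Z
\end{equation*}
for real diagonal $M,D$. At $\varepsilon=0$ the unique solution is $M=\kappa\Id-\re Z$, $D=\im Z$. By continuity both remain positive definite for small $\varepsilon>0$. Using their diagonal blocks, take the devices
\begin{equation*}
M_i\ddot y_i+D_i\dot y_i+(K_i+\kappa\Id)\tilde y_i=\tilde u_i .
\end{equation*}
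They satisfy Condition~\ref{c2}. They also satisfy Condition~\ref{c1} with index $\sigma$, with $\varphi_i=\dot y_i^TD_i\dot y_i$ and
\begin{equation*}
S_i=\tfrac12\dot y_i^TM_i\dot y_i+\tfrac12\tilde y_i^T\big(K_i+(\kappa-\sigma)\Id\big)\tilde y_i .
\end{equation*}
The linearization of \eqref{eq:sys} has the eigenvalue $s$, and $\re s>0$. Since $\sigma$ was arbitrary, the ports admit no index, a contradiction.

\emph{Step 2: consequences of (S).}
By Hurwitz's theorem, a locally uniform limit of zero-free holomorphic functions on a connected domain is zero-free or identically zero. Divide $\det(A+Z)$ by one diagonal entry of $Z$ and let that entry tend to $\jj\infty$. This shows that (S) passes to principal submatrices. It is unaffected by real diagonal shifts. Letting some entries of $Z$ tend to zero shows that it passes to Schur complements of nonsingular principal blocks.

A $2\times2$ matrix with (S) has $A_{12}A_{21}\ge0$. Otherwise $Z_{kk}=-A_{kk}+\jj\sqrt{-A_{12}A_{21}}$ makes the determinant vanish. Hence (S) implies $A_{kl}A_{lk}\ge0$ for all $k\ne l$.

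Taking $K_i=-(J_{ii}+J_{ii}^T)/2$ now shows that every diagonal block $J_{ii}$ is symmetric. We may therefore fix $K$ so that every diagonal block of $A=J+K$ is $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Draw an arc $k\to l$ whenever $A_{kl}\neq0$.

\emph{Step 3: this directed graph is strongly connected.}
Otherwise there is a nonempty proper set $\mathcal A$ of buses with $J_{ik}=0$ for $i\in\mathcal A$, $k\notin\mathcal A$. Consider the tangent vectors of $\LL$ with $\delta y_i=0$ on $\mathcal A$. They form a space of real dimension $2(n-|\mathcal A|)$. They also have $\delta p_i=0$, hence $\delta z_i=0$, on $\mathcal A$. By dimension, they exhaust the vectors with $\delta U_i=0$ on $\mathcal A$. Thus zero voltages on $\mathcal A$ force zero currents there, so no line leaves $\mathcal A$. This contradicts connectedness.

\emph{Step 4: along every directed cycle, the product of the entries equals the product in the reverse direction.}
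Take a shortest counterexample and label it $1\to2\to\dots\to m\to1$, where $m\ge3$.

Suppose that $A_{kl}\ne0$ for two indices that are not neighbors on the cycle. Let $F_1$ and $F_2$ be the products along the cycle from $l$ to $k$ and from $k$ to $l$. Let $R_1$ and $R_2$ be the reverse products. Minimality gives $A_{kl}F_1=A_{lk}R_1$, so $A_{lk}\ne0$. It then gives $A_{lk}F_2=A_{kl}R_2$. Multiplying yields $F_1F_2=R_1R_2$, a contradiction. So the cycle has no chords.

Restrict $A$ to $\{1,\dots,m\}$. The block on $\{2,\dots,m-1\}$ is tridiagonal, and a real diagonal shift gives it any prescribed real determinant $\Delta\ne0$. Its Schur complement has the off-diagonal entries $A_{1m}+tF$ and $A_{m1}+tR$, where $t=(-1)^m/\Delta$ and
\begin{equation*}
F=A_{12}\cdots A_{m-1,m}\ne0,\qquad R=A_{21}\cdots A_{m,m-1}.
\end{equation*}
By Step 2 and continuity, $(A_{1m}+tF)(A_{m1}+tR)\ge0$ for all real $t$. The first factor changes sign at $t=-A_{1m}/F$, so the second vanishes there. Hence $A_{m1}F=A_{1m}R$, a contradiction.

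\emph{Step 5: the weights.}
Every arc lies on a directed cycle by Step 3, so its reverse is an arc by Step 4. The ratios $A_{kl}/A_{lk}$ are positive by Step 2, and their product around any cycle is one. Propagating along a spanning tree gives positive weights with $w_kA_{kl}=w_lA_{lk}$ for all $k,l$. The two weights of bus $i$ have a common value $d_i$, by the choice of the diagonal blocks. Subtracting the symmetric matrix $\diag\{d_iK_i\}$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{app:main}
\begin{proof}
The standard ports satisfy
\begin{equation}\label{eq:form}
p_i^Tdy_i=P_i\,d\theta_i+Q_i\,dV_i/V_i=\im(\bar I_i\,dU_i).
\end{equation}

1)$\Rightarrow$2). For $\xi,\xi'\in\cc^2$, let $(\delta y_i,\delta p_i)$ and $(\delta y_i',\delta p_i')$ be their images under the differential of the port at $z_i^*$. Define the real alternating form
\begin{equation*}
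\omega_i(\xi,\xi')=\delta p_i^T\delta y_i'-(\delta p_i')^T\delta y_i .
\end{equation*}
On $\LL$ we have $\delta p=J\delta y$, so Lemma~\ref{le:sym} gives
\begin{equation}\label{eq:iso}
\textstyle\sum_id_i\omega_i(\xi_i,\xi_i')=0\qquad\text{for all }\xi,\xi'\in\LL .
\end{equation}
There are a unique Hermitian $H_i$ and a unique $\mu_i\in\cc$ with
\begin{equation}\label{eq:split}
\omega_i(\xi,\xi')=\im(\xi^\dagger H_i\xi')+\re\big(\mu_i[\xi,\xi']\big).
\end{equation}
Indeed, the two kinds of term span spaces of real dimensions four and two. They are respectively even and odd under $(\xi,\xi')\mapsto(\jj\xi,\jj\xi')$, and the alternating forms on $\rr^4$ have dimension six.

Since $\LL$ is a complex subspace, we may put $\xi'=\jj\xi$ in \eqref{eq:iso}. As $\omega_i(\xi,\jj\xi)=\xi^\dagger H_i\xi$, the matrices $d_iH_i$ form a conservation law.

It remains to find the signs of the determinants. In the real coordinates $(\re U_i,\im U_i,\re I_i,\im I_i)$, the Pfaffian $\Pf\omega=\omega_{12}\omega_{34}-\omega_{13}\omega_{24}+\omega_{14}\omega_{23}$ of \eqref{eq:split} is
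\begin{equation}\label{eq:pf}
\Pf\omega_i=\det H_i+|\mu_i|^2 .
\end{equation}
This is immediate for diagonal $H_i$, and a unitary change of basis preserves all three quantities. Now $\omega_i$ is the pullback of a fixed form, so $\Pf\omega_i$ is a fixed nonzero multiple of the Jacobian determinant of the port. For the standard port, \eqref{eq:form} gives $H_i=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mu_i=0$, so $\Pf\omega_i=-1$. Every direct port therefore has $\Pf\omega_i<0$, and \eqref{eq:pf} gives $\det H_i<0$.

2)$\Rightarrow$3). All indefinite Hermitian forms on $\cc^2$ are congruent. After a scalar normalization, there are $T_i$ with $\det T_i=1$ and $\rho_i>0$ such that
\begin{equation*}
z_i^\dagger H_iz_i=\rho_i\re\big(\hat U_i\overline{\hat I_i}\big),\qquad\hat z_i=T_iz_i .
\end{equation*}
The map $\LL\to\cc^n$, $z\mapsto\hat U+w\hat I$, is injective for $w=1$, because $\hat I=-\hat U$ forces $\sum_i\rho_i|\hat U_i|^2=0$. It is thus invertible for all but finitely many $w\in\cc$. Choose such a $w=\jj t$ with $t$ real, and apply
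\begin{equation}\label{eq:shear}
(\hat U_i,\hat I_i)\mapsto(\hat U_i+\jj t\hat I_i,\hat I_i).
\end{equation}
This has determinant one and preserves $\re(\hat U_i\overline{\hat I_i})$. The network now reads $\hat I=\hat Y\hat U$. Matrices of determinant one preserve $[\cdot,\cdot]$, so $\hat Y$ is symmetric by \eqref{eq:recip}. The conservation law says $\rho_i\hat Y_{ik}=-\rho_k\overline{\hat Y_{ik}}$. If $\hat Y_{ik}\neq0$, taking moduli gives $\rho_i=\rho_k$. Hence every entry of $\hat Y$ is imaginary.

3)$\Rightarrow$1). Let $\hat Y=\jj\hat B$ with $\hat B$ real. For small $t\ne0$, the map \eqref{eq:shear} gives the lossless matrix $\jj\hat B(\Id-t\hat B)^{-1}$ and makes every $\hat U_i^*$ nonzero, since $\hat z_i^*\ne0$. We may thus assume that the virtual ports are defined at $z^*$. They are direct because invertible complex-linear maps preserve orientation. By \eqref{eq:form}, $\sum_ip_i^Tdy_i=d(-\frac12\hat U^\dagger\hat B\hat U)$, and Lemma~\ref{le:suff} applies.

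Finally, suppose that 1) holds with $y_i=(\theta_i,V_i)^T$. Then $\omega_i$ vanishes on pairs of vectors with zero voltage component, so $r_i=0$ in the conservation law found above. Nonsingularity gives $c_i\ne0$, and \eqref{eq:lin} gives
\begin{equation}\label{eq:edge}
c_iY_{ik}+\bar c_k\bar Y_{ik}=0\qquad\text{on every line.}
\end{equation}
Write $c_i=|c_i|e^{-2\jj\alpha_i}$. Comparing arguments in \eqref{eq:edge} yields $2\psi_{ik}\equiv2\alpha_i+2\alpha_k\pmod{2\pi}$, which is \eqref{eq:bal}. Conversely, on a balanced network the ports $y_i=(\theta_i,V_i)^T$, $p_i=(\hat P_i,\hat Q_i/V_i)^T$ of \eqref{eq:rot} are direct and have the potential \eqref{eq:W}.
\end{proof}

\section{Proof of Theorem \ref{th:sparse}}\label{app:sparse}
We first record three tools, which are also used in the next two appendices.

\emph{Shunts.} The maps $I_i\mapsto I_i+\beta_iU_i$ change the diagonal of $Y$ arbitrarily. They affect neither balance nor the existence of a nonsingular conservation law. We may therefore assume $Y_{ii}=0$.

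\emph{Pivots.} If $Y_{mm}=0$, the map $U_m\mapsto U_m-\beta I_m$ leaves row $m$ of $Y$ unchanged and gives
\begin{equation*}
\hat Y_{ik}=Y_{ik}+\beta Y_{im}Y_{mk}\qquad(i,k\ne m).
\end{equation*}
This is the weighted form of local complementation of graphs. It can delete any chosen line between two neighbors of $m$. It alters only entries between neighbors of $m$, so the network stays connected.

\emph{Conjugation.} Given a conservation law, put $E=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $\Gamma_i\xi=E\bar H_i\bar\xi$. Then
\begin{equation*}
[\Gamma_i\xi,\xi']=\xi^\dagger H_i\xi',\qquad\Gamma_i^2=-(\det H_i)\Id .
\end{equation*}
By polarization, $\sum_i[\Gamma_iz_i,z_i']=0$ for all $z,z'\in\LL$. By \eqref{eq:recip} and dimension, $\LL$ is its own annihilator for this bilinear form. Hence the $\Gamma_i$ map $\LL$ into itself. Applying them twice shows that $\diag\{\det H_i\}$ commutes with $Y$, so all $\det H_i$ are equal by connectedness. If this value is nonzero, dividing every $E\bar H_i$ by the same square root of it gives matrices of determinant one that map $\LL_{\bar Y}$ onto $\LL_Y$. Thus
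\begin{equation}\label{eq:conj}
\text{a nonsingular conservation law implies }\bar Y\sim Y .
\end{equation}

Every necessity argument for virtual losslessness here and in Appendix~\ref{app:dense} uses only a nonsingular conservation law, which Theorem~\ref{th:main} provides.

\begin{proof}
1) Under \eqref{eq:bal} the alternating sums telescope. Conversely, set $\alpha_1=t$ and propagate $\alpha_k=\psi_{ik}-\alpha_i$ along walks from bus 1. Two walks with the same endpoint and the same parity give the same value modulo $\pi$, by hypothesis. This suffices for a bipartite graph. Otherwise, an odd closed walk at bus 1 sends $t$ to $t_0-t$ for some $t_0$, and we choose $t=t_0/2$. Prefixing that walk changes the parity without changing the value, so all walks to a given bus agree.

On a tree, propagation meets no constraint. If the only cycle is odd, propagate along a spanning tree. The coefficient of $t$ is the same at both ends of the remaining line, so $t$ can be chosen to satisfy \eqref{eq:bal} there.

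2) Assume $Y_{ii}=0$ and take a nonsingular conservation law. For $i\ne k$, \eqref{eq:lin} reads
\begin{equation*}
c_iY_{ik}+\bar c_k\bar Y_{ik}+\textstyle\sum_{m\in\mathcal N_i\cap\mathcal N_k}r_m\bar Y_{im}Y_{mk}=0 .
\end{equation*}
A pinned bus $m$ therefore has $r_m=0$, and so $c_m\ne0$. If $(i,k)$ is a line, its common neighbors lie on triangles and are pinned, so \eqref{eq:edge} holds. Then all $|c_i|$ are equal, hence nonzero. Balance follows as in Appendix~\ref{app:main}. The converse was shown in Section III-A.

3) The stated graph property passes to connected spanning subgraphs. A pivot at the degree-two bus of an ear deletes the opposite line and changes no other line. Repeating this leaves at most one cycle, which is odd. By 1), the network is virtually lossless.

For necessity, first suppose that the graph has an even cycle. Take a connected spanning subgraph with only this cycle, and loss angles that violate 1). If the subgraph is the four-cycle itself, then $Y_{13}Y_{24}=0$ and $Y_{12}Y_{34}/(Y_{14}Y_{23})$ is not real, with the buses in cyclic order. Theorem~\ref{th:dense}.1, whose proof does not use the present part, then applies. Otherwise the subgraph has a pinned bus and no triangle, and 2) applies. In both cases the network is not virtually lossless.

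Now suppose that there is no even cycle but that two cycles are not ears. No two cycles share a line, since their union would contain three internally disjoint paths with common ends, two of which have the same parity. In each ear, delete the line opposite a degree-two bus. Every bus keeps at least one of its lines in each ear, so no new ear appears.

In the remaining graph, a bus on a triangle has a neighbor outside that triangle. As there are no four-cycles, the bus is pinned. If no triangle remains, every bus on a cycle is pinned. Thus 2) applies. Two cycles remain, so there are more than $n$ lines. Balanced loss angles depend on only $n$ parameters, so almost every choice is unbalanced.
\end{proof}

\section{Proof of Theorem \ref{th:dense}}\label{app:dense}
\begin{proof}
Put $t_2=Y_{12}Y_{34}$, $t_3=Y_{13}Y_{24}$ and $t_4=Y_{14}Y_{23}$.

1) Up to fixed signs, the three linear maps $U\mapsto(z_1,z_k)$, $k=2,3,4$, have determinants $t_3-t_4$, $t_2-t_4$ and $t_2-t_3$. An equivalence acts on $(z_1,z_k)$ with determinant one and on $U$ by an invertible matrix. It therefore multiplies the three differences by a common nonzero number, and it preserves collinearity. By \eqref{eq:conj}, a nonsingular conservation law makes the conjugates of the differences a common multiple of the differences. Their ratios, where defined, are then real. So $t_2,t_3,t_4$ are collinear.

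Conversely, assume collinearity. If there are six lines, delete one by a pivot. If there are exactly five, say with $(1,3)$ missing, a pivot at bus 1 deletes $(2,4)$ and changes no other line. We are left with a tree, a triangle with a pendant line, or a four-cycle. The first two are balanced. For the cycle $1$--$2$--$3$--$4$ we have $t_3=0$, so collinearity means that $t_2/t_4$ is real. That is, $\psi_{12}-\psi_{23}+\psi_{34}-\psi_{41}\equiv0\pmod\pi$, and the cycle is balanced too.

2) Number the buses $0,\dots,4$ and assume $Y_{ii}=0$. Let $\zeta^0\in\LL$ have the voltages $U_2=U_3=0$, $U_0=t_2-t_3$ and
\begin{equation*}
U_1=Y_{03}Y_{24}-Y_{02}Y_{34},\qquad U_4=Y_{02}Y_{13}-Y_{03}Y_{12}.
\end{equation*}
Substitution gives $I_2=I_3=0$. Define $\zeta^k$ by adding $k$ to all bus indices in this construction. Then $\zeta^k$ vanishes outside the buses $k-1,k,k+1$. Put
\begin{align*}
s_2&=Y_{01}Y_{02}Y_{34}+Y_{03}Y_{04}Y_{12},\\
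s_3&=Y_{01}Y_{03}Y_{24}+Y_{02}Y_{04}Y_{13},\\
s_4&=Y_{01}Y_{04}Y_{23}+Y_{02}Y_{03}Y_{14}.
\end{align*}
The components at bus 0 are
\begin{equation*}
\zeta^0_0=\begin{pmatrix}t_2-t_3\\ s_3-s_2\end{pmatrix},\qquad
\zeta^1_0=\zeta^4_0=\begin{pmatrix}t_3-t_4\\ s_4-s_3\end{pmatrix}.
\end{equation*}
Therefore
\begin{equation*}
[\zeta_0^0,\zeta_0^1]=t_2(s_4-s_3)+t_3(s_2-s_4)+t_4(s_3-s_2)=\Pi .
\end{equation*}
Cyclic shifts are even permutations and preserve $\Pi$. Hence $\zeta_k^{k-1}=\zeta_k^{k+1}$ and $[\zeta_k^k,\zeta_k^{k+1}]=\Pi$ for every $k$. Choose $\nu$ with $\jj\nu^2=\Pi\neq0$, and define
\begin{equation*}
T_k\zeta_k^k=(\nu,0)^T,\qquad T_k\zeta_k^{k\pm1}=(0,\jj\nu)^T .
\end{equation*}
Then $\det T_k=1$. The image of $\zeta^k$ has voltage $\nu$ at bus $k$, current $\jj\nu$ at buses $k\pm1$, and no other nonzero entry. These five images span $\LL_{\hat Y}$, where $\hat Y$ is $\jj$ times the adjacency matrix of the ring. Adding shunts gives the ring of unit reactances.

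3) Let $\mathcal Y$ be the space of complex symmetric matrices supported on $\EE$ and the diagonal. It has dimension $N=|\EE|+n$. The transformed matrix $\hat Y$ is a rational function of $(Y,T_1,\dots,T_n)$ on the irreducible variety $\mathcal Y\times SL_2(\cc)^n$, which has dimension $N+3n$.

Consider the $N$ free entries of $Y$ and the corresponding $N$ entries of $\hat Y$. If $|\EE|>2n$, then $2N>N+3n$, so these $2N$ functions are algebraically dependent. Thus some nonzero polynomial $F$ satisfies $F(Y,\hat Y)=0$ whenever $Y\sim\hat Y$ and both lie in $\mathcal Y$. By \eqref{eq:conj}, a nonsingular conservation law forces $F(Y,\bar Y)=0$. This is a nonzero polynomial in $\re Y$ and $\im Y$, so its zero set has measure zero.

For the last assertion, the cases $n=2,3$ follow from Theorem~\ref{th:sparse}.1. Collinearity in 1) and the equation $\Pi=0$ define null sets. Finally, $n(n-1)/2>2n$ for $n\ge6$.
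\end{proof}

\section{Proof of Proposition \ref{pro:other}}\label{app:other}
\begin{proof}
1) We have $e^{2\jj\theta_i}(P_i-\jj Q_i)=U_iI_i$. As in \eqref{eq:form}, $\sum_ip_i^Tdy_i=\im(I^TdU)$. This equals $dW$ because $Y=Y^T$.

2) Equations \eqref{eq:iso}--\eqref{eq:pf} do not use the orientation. They hold at each point of the open set, with weights $d_i$ that may depend on the point. Subtract from \eqref{eq:iso} its version for $(\jj\xi,\jj\xi')$, and then also replace $\xi$ by $\jj\xi$. This gives $\sum_id_i\mu_i[\xi_i,\xi_i']=0$ on $\LL$. Unit voltages at buses $i$ and $k$ yield $(d_i\mu_i-d_k\mu_k)Y_{ik}=0$. Hence $d_i\mu_i$ is independent of $i$.

If this common value vanishes at some point, then $\det H_i=\Pf\omega_i\ne0$ there, and $d_iH_i$ is a nonsingular conservation law.

Otherwise, a local branch $\chi$ of $\arg\mu_i$ is a smooth function on $\LL$ that is the same for all $i$. For each $i$ it depends only on $z_i$. Reference-free ports make $\omega_i$ invariant under $z_i\mapsto e^{\jj\vartheta}z_i$, so $\mu_i(e^{\jj\vartheta}z_i)=e^{-2\jj\vartheta}\mu_i(z_i)$. At any one point, therefore, $d\chi=\re(\ell^TdU)$ with $0\neq\ell\in\cc^n$. This differential vanishes on the complex subspace $dU_i=dI_i=0$, and hence so does $\ell^TdU$. It follows that there are $\beta_i\in\cc$ with
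\begin{equation*}
\ell_k=\beta_iY_{ik}\qquad\text{for all }k\ne i .
\end{equation*}

If some $\beta_m=0$, then $\ell_m$ is the only nonzero entry of $\ell$. Every other $\beta_i$ is then nonzero, and the network is a star centered at $m$. If all $\beta_i\ne0$, the symmetry of $Y$ makes $\beta_i\ell_i$ a constant $q\ne0$, and $Y_{ik}=q/(\beta_i\beta_k)$. Then \eqref{eq:bal} holds with $\alpha_i=\frac12\arg(-\jj q)-\arg\beta_i$. In both cases the network is balanced and has a nonsingular conservation law.

For the remaining claims, recall that the $\det H_i$ coincide. If they are positive, each $H_i$ is definite. The form $\sum_iz_i^\dagger H_iz_i$ vanishes on an $n$-dimensional subspace of $\cc^{2n}$, so it has signature $(n,n)$, and $n$ is even. For odd $n$ the determinants are thus negative, and Theorem~\ref{th:main} applies. The other cases were proved in Appendices~\ref{app:sparse} and~\ref{app:dense}.
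\end{proof}

\section{Proof of Proposition \ref{pro:vsm}}\label{app:vsm}
\begin{proof}
With $W$ from \eqref{eq:W} and $y_i=(\theta_i,V_i)^T$, put
\begin{equation*}
\Psi(y)=W(y)-\nabla W(y^*)^Ty+\tfrac12\textstyle\sum_iK_i(V_i-V_i^*)^2 .
\end{equation*}
Since $\sum_i\hat P_i^*=0$, this function is invariant under a common shift of the angles. Along \eqref{eq:vsm},
\begin{equation*}
\frac{d}{dt}\Big(\Psi+\tfrac12\sum_iM_i\dot\theta_i^2\Big)=-\sum_i\big(D_i\dot\theta_i^2+\tau_i\dot V_i^2\big).
\end{equation*}
For a line $(i,k)$, write $c=\cos\eta_{ik}>0$, $s=\sin\eta_{ik}$, $x=\delta\theta_i-\delta\theta_k$ and $\rho_i=\delta V_i/V_i^*$. Its contribution to the Hessian form of $W$ is $b_{ik}(\delta V_i^2+\delta V_k^2+V_i^*V_k^*X)$, where
\begin{align*}
X&=cx^2+2sx(\rho_i+\rho_k)-2c\rho_i\rho_k\\
&=\frac{\big(cx+s(\rho_i+\rho_k)\big)^2+(\rho_i-\rho_k)^2}{c}
-\frac{1+s^2}{c}(\rho_i^2+\rho_k^2).
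\end{align*}
By \eqref{eq:gain}, the Hessian form of $\Psi$ is a positive combination of the $\delta V_i^2$ and of the squares in the first fraction. It vanishes only if $\delta V=0$ and all $\delta\theta_i$ are equal. Modulo the common shift, $y^*$ is thus a nondegenerate minimum of $\Psi$ and an isolated critical point. A trajectory with $\dot\theta\equiv0$ and $\dot V\equiv0$ rests at a critical point of $\Psi$. LaSalle's principle on the quotient by the shift completes the proof.
\end{proof}

\end{document}
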